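# Asymptotic Square-Root Acceleration to D-stationarity for Tame Structured DC Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a level-bounded function formed by subtracting the maximum of finitely many smooth convex functions from a convex composite function. Extrapolated proximal difference-of-convex (DC) algorithms converge linearly on such problems under piecewise error bound and isocost conditions, but the known rates are no better than without extrapolation. We give an algorithm that solves subproblems of the same kind and converges to a d-stationary point. Under the following assumptions, its asymptotic work is the square root of the classical bound, up to logarithms.

First, let the pieces have Kurdyka–Łojasiewicz (KL) exponent 1/2, and let the gradients and the proximal mapping be directionally differentiable. Then halving the objective gap asymptotically takes $O(\sqrt\kappa\log^2\kappa)$ sweeps of subproblems. Here $\kappa$ is the condition number at the limit, which need not be known, and the implied constant is absolute.

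Second, let the data be tame, for example semialgebraic or analytic. A known KL exponent $\theta>1/2$ then gives the rate $K^{-2/(2\theta-1)}$ after $K$ sweeps, up to logarithms, in place of $K^{-1/(2\theta-1)}$. Without knowledge of $\theta$ the rate is $o(K^{-2})$.

Neither result needs convexity of the objective, strict complementarity, a unique active piece, or an isolated or locally optimal limit. We do not bound the initial transient.

**Keywords** Difference-of-convex programming · extrapolation · acceleration · error bound · Lipschitz selection

**Mathematics Subject Classification** 90C26 · 90C30 · 14P10

## 1 Introduction

Many models in sparse recovery and statistical learning are structured nonsmooth DC programs

$$\min_{x\in\mathbb R^n}\ F(x)=H_s(x)+H_n(x)-G(x),\qquad G(x)=\max_{1\le i\le m}g_i(x). \tag{1}$$

The following is assumed throughout.

**Assumption 1** *$H_n$ is proper, closed and convex. $H_s$ and $g_i$ are convex on $\mathbb R^n$, and their gradients are Lipschitz with constants $L_s>0$ and $L_i$. The sublevel sets of $F$ are bounded.*

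After multiplying $F$ by a constant, we may and do assume that $L_s+\max_iL_i=1/4$. Put

$$f_i=H_s-g_i,\qquad F_i=H_n+f_i,\qquad \partial F_i=\partial H_n+\nabla f_i,\qquad \Omega^{(i)}=\{x:0\in\partial F_i(x)\}.$$

Then $F=\min_iF_i$. Let $\mathcal M_\varepsilon(x)=\{i:g_i(x)\ge G(x)-\varepsilon\}$ and $\mathcal M(x)=\mathcal M_0(x)$. A point $x$ is *d-stationary* if $x\in\Omega^{(i)}$ for every $i\in\mathcal M(x)$ [22]. We fix a starting point $a^0\in\operatorname{dom}F$ and a number $\varepsilon>0$.

Rates are governed by a piecewise KL condition with exponent $\theta\in[1/2,1)$.

**Assumption 2($\theta$)** *For each $i$ and each $\bar u\in\Omega^{(i)}$ with $F_i(\bar u)\le F(a^0)$, there is $\kappa>0$ such that*

$$\big(F_i(u)-F_i(\bar u)\big)_+^{2\theta}\le\kappa\|\xi\|^2\quad\text{whenever }\xi\in\partial F_i(u)\text{ and }(u,\xi)\text{ is near }(\bar u,0). \tag{2}$$

For $\theta=1/2$ and a d-stationary point $\bar x$, let $\kappa(\bar x)$ be the infimum of the constants for which (2) holds at $\bar u=\bar x$ for all $i\in\mathcal M(\bar x)$. By our normalization, this is a local condition number. The piecewise error bound and isocost conditions of Tao and Li [26] imply Assumption 2(1/2); see Section 6.

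We also use one of two regularity conditions. The second implies the first.

**Assumption 3** *(a) $\nabla H_s$, $\nabla g_1,\dots,\nabla g_m$ and $\operatorname{Prox}_{H_n}$ are directionally differentiable.*

*(b) The data are tame: the restrictions of $H_s,H_n,g_1,\dots,g_m$ to closed balls are definable in one polynomially bounded o-minimal structure.*

Condition (b) holds if each of these functions is either semialgebraic or real analytic on $\mathbb R^n$ [27].

Pang, Razaviyayn and Alvarado [22] compute d-stationary points by solving one convex subproblem for each $i\in\mathcal M_\varepsilon(x)$. We call such a batch of subproblems a *sweep*. Extrapolation was added to proximal DC algorithms in [17, 28], and recent methods for d-stationarity include [6, 13, 21]. Building on [4, 18], Tao and Li [26] proved linear convergence of two extrapolated methods, sPDCA$_e$ and PEDCA$_e$. Their experiments show a gain from extrapolation, but their bounds do not.

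The classical KL analysis [1] reaches an objective gap $\epsilon$ in $O(\kappa\log(1/\epsilon))$ steps if $\theta=1/2$, and in $O(\epsilon^{-(2\theta-1)})$ steps otherwise. The same exponents appear in the analysis of nonconvex momentum methods in [15]. For convex problems, restarted acceleration replaces $\kappa$ and $\epsilon^{-(2\theta-1)}$ by their square roots [23, 25]. Without convexity, this is impossible as a nonasymptotic, dimension-free guarantee [29].

The acceleration results that we know for nonconvex problems rely on additional structure:

- Star-convexity or quasar-convexity is assumed in [8, 19].
- Smoothness of second or higher order near a manifold of minimizers is used in [3, 7, 9]. In particular, Kassing and Weissmann [9] obtain the local $\sqrt\kappa$ rate for the heavy ball method.
- Partial smoothness and nondegeneracy are used in [16] to reduce the iteration to a smooth one.

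None of these need hold for (1). This leaves a question: *can extrapolation provably accelerate DCA-based algorithms at an arbitrary d-stationary limit?*

We show that it can, asymptotically. Let $\hat x^K$ be the output of our algorithm after $K$ sweeps, $\bar x$ its limit, and $F^*=F(\bar x)$.

1. Under Assumptions 2(1/2) and 3(a), with $\kappa=\max\{4,\kappa(\bar x)\}$ and an absolute constant $c>0$, Theorem 4.1 gives
$$F(\hat x^K)-F^*=O\big(\exp(-cK/(\sqrt\kappa\log^2\kappa))\big).$$
2. Under Assumptions 2($\theta$) and 3(b), with $\theta>1/2$ known, Theorem 5.1 gives
$$F(\hat x^K)-F^*=O\big((K^{-1}\log^2K)^{2/(2\theta-1)}\big).$$
With $\theta$ unknown, Assumption 3(b) suffices for the rate $o(K^{-2})$.

The proof rests on two ideas.

The first is a safeguard. Our extrapolation procedure is efficient when the unknown limit is close to the current point, relative to the objective gap. If the procedure turns out to have been inefficient at some point, the algorithm returns there and runs the plain proximal DCA. This forces the limit to be close to that point, so the procedure should have been efficient after all. Hence, once the parameters are large enough, the safeguard can be triggered only finitely often.

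The second is a Lipschitz substitute for Euler's identity, valid for all tame $C^1$ functions (Proposition 5.1).

Section 2 collects preliminary estimates. Section 3 presents the algorithm and proves convergence. Sections 4 and 5 establish the rates. Sections 6 and 7 verify the assumptions, in general and for concrete models, and Section 8 concludes.

## 2 Preliminary

Since $\nabla f_i$ is $\frac14$-Lipschitz,

$$F_i(w)\ge F_i(u)+\langle\xi,w-u\rangle-\tfrac18\|w-u\|^2\qquad(\xi\in\partial F_i(u)). \tag{3}$$

Define

$$\Phi_{i,z}(u)=F_i(u)+\tfrac12\|u-z\|^2,\qquad \varphi_i(z)=\min_u\Phi_{i,z}(u),\qquad S_{i,z}(u)=\operatorname{Prox}_{H_n}(z-\nabla f_i(u)).$$

Evaluating $S_{i,z}$ means solving one proximal DCA subproblem.

The function $\Phi_{i,z}$ is $\frac34$-strongly convex. Its minimizer $P_i(z)$ is the fixed point of the $\frac14$-contraction $S_{i,z}$, so $P_i$ is $\frac43$-Lipschitz. The Moreau envelope $\varphi_i$ is $C^1$, with $\nabla\varphi_i(z)=z-P_i(z)$. Therefore

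$$\xi\in\partial F_i(u)\ \Longrightarrow\ \nabla\varphi_i(u+\xi)=\xi,\quad \varphi_i(u+\xi)=F_i(u)+\tfrac12\|\xi\|^2. \tag{4}$$

**Lemma 2.1** *Let $u^0\in\operatorname{dom}F$ and $u^{j+1}=S_{i,z}(u^j)$. Then*

*(i) $\Phi_{i,z}(u^{j+1})\le\Phi_{i,z}(u^j)-\frac38\|u^{j+1}-u^j\|^2$;*

*(ii) for $J\ge1$ and $\omega=4^{-J}\|u^0-P_i(z)\|$, we have $\|u^J-P_i(z)\|\le\omega$ and $\Phi_{i,z}(u^J)\le\varphi_i(z)+2\omega^2$.*

*Proof* (i) The point $u^{j+1}$ minimizes the 1-strongly convex function obtained from $\Phi_{i,z}$ by linearizing $f_i$ at $u^j$. The linearization error at $u^{j+1}$ is at most $\frac18\|u^{j+1}-u^j\|^2$.

(ii) Contraction gives the first bound and $\|u^J-u^{J-1}\|\le5\omega$. The vector $\nabla f_i(u^J)-\nabla f_i(u^{J-1})$ lies in $\partial\Phi_{i,z}(u^J)$ and has norm at most $5\omega/4$. By strong convexity, the gap is at most $\frac23(5\omega/4)^2\le2\omega^2$. □

In particular, $y^+=S_{i,y}(y)$ and $\xi=y-y^++\nabla f_i(y^+)-\nabla f_i(y)$ satisfy

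$$F_i(y^+)\le F_i(y)-\tfrac78\|y^+-y\|^2,\qquad \xi\in\partial F_i(y^+),\qquad\|\xi\|\le\tfrac54\|y^+-y\|. \tag{5}$$

When $i\in\mathcal M(y)$, we call $y\mapsto y^+$ a *DCA step*. Let $\mathcal D(y,\delta)$ be the point reached by DCA steps from $y$, stopping after the first step of length at most $\delta>0$. The run is finite by (5), since $F$ is bounded below.

The next two lemmas are standard KL arguments; compare [1].

**Lemma 2.2** *Suppose Assumption 2($\theta$) holds and $F^*\le F(a^0)$. There are $\kappa_0\ge1$ and $\zeta\in(0,1]$ such that, for every $i$,*

$$(F_i(u)-F^*)_+^{2\theta}\le\kappa_0\|\xi\|^2\quad\text{whenever }\xi\in\partial F_i(u),\ F_i(u)\le F^*+\zeta.$$

*Proof* Otherwise there are $i$ and $\xi^j\in\partial F_i(u^j)$ such that $F_i(u^j)\downarrow F^*$ and $j\|\xi^j\|^2<(F_i(u^j)-F^*)^{2\theta}$. Then $\xi^j\to0$, and a subsequence of $u^j$ converges to some $\bar u\in\Omega^{(i)}$. Lower semicontinuity and (3) give $F_i(\bar u)=F^*$. This contradicts (2). □

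**Lemma 2.3** *Let $y\mapsto y^+$ be a DCA step, with $\xi$ as in (5). Put $r=F(y)-F^*$ and $r_+=F(y^+)-F^*$. Suppose $0\le r_+\le r\le1$ and $r_+^{2\theta}\le\kappa\|\xi\|^2$ with $\kappa\ge1$. Then*

$$r^{2\theta}\le6\kappa(r-r_+),\qquad\|y^+-y\|\le\frac{3\sqrt\kappa}{1-\theta}\big(r^{1-\theta}-r_+^{1-\theta}\big).$$

*Proof* Let $\Delta=r-r_+$. By (5), $\|y^+-y\|^2\le\frac87\Delta$ and $r_+^{2\theta}\le2\kappa\Delta$. Hence $r^{2\theta}\le2(r_+^{2\theta}+\Delta^{2\theta})\le6\kappa\Delta$. It follows that $r^\theta\|y^+-y\|\le3\sqrt\kappa\,\Delta$. Concavity of $r^{1-\theta}$ gives the second claim if $r>0$, and $y^+=y$ if $r=0$. □

## 3 Convergence of an Accelerated ε-DCA to a D-stationary Point

The basic procedure tries to lower $F$ by a prescribed amount $t$. It extrapolates along the sum of all its earlier proximal displacements.

Several ingredients are borrowed. Controlling the inner product of a new gradient with the sum of the earlier ones comes from the conjugate gradient analysis of Nemirovski and Yudin [20]. Bisection for the extrapolation length appears in [8], and together with inexact proximal steps in [19]. Restarting by target decreases is used in [23]. An alternative between descent and a small average gradient underlies [2].

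---

**Algorithm 1** The procedure $\mathcal E(x,t,N)$, for $x\in\operatorname{dom}F$, $t>0$ and an integer $N\ge2$

Set $I=\mathcal M_\varepsilon(x)$, $F_I=\min_{i\in I}F_i$, $\eta=\sqrt t/N$, $J=\lceil\log_4(6N^2)\rceil$, $x^0=x$ and $p^0=0$.

**for** $k=0,\dots,N-1$ **do**

1. For $z\in\mathbb R^n$, write $u_i(z)=S_{i,z}^J(x^k)$ for the $J$-fold iterate, and $V(z)=\min_{i\in I}\Phi_{i,z}(u_i(z))$.
2. If $p^k=0$, set $j_k=0$ and $z^k=x^k$. Otherwise let $e=p^k/\|p^k\|$, and call $j\in\{0,\dots,N^2\}$ *acceptable* if
$$V(x^k+j\eta e)+j\eta^2\le F_I(x^k).$$
Find by bisection an acceptable $j_k$ such that either $j_k=N^2$ or $j_k+1$ is not acceptable. Set $z^k=x^k+j_k\eta e$.
3. Let $i_k$ attain $V(z^k)$. Set $x^{k+1}=u_{i_k}(z^k)$, $d^k=x^{k+1}-z^k$ and $p^{k+1}=p^k+d^k$.
4. If $F_I(x^{k+1})\le F(x)-t$, report *success* and return $x^{k+1}$.

**end for**; report *failure*.

---

Lemma 2.1(i) gives $V(x^k)\le F_I(x^k)$, so $j=0$ is acceptable. The bisection first tests $N^2$. If that is unacceptable, it maintains an acceptable left endpoint and an unacceptable right endpoint, which requires no monotonicity. One call therefore takes at most

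$$N(2+\lceil2\log_2N\rceil)J=O(N\log^2N)$$

sweeps, with at most one evaluation of each $F_i$, $i\in I$, per value of $V$.

**Lemma 3.1** *(i) If $\mathcal E(x,t,N)$ returns $x'$, then $F(x')\le F(x)-t$ and $\|x'-x\|\le2N(F(x)-F(x'))/\sqrt t$.*

*(ii) If it fails, then*

$$\Phi_{i,x}(S_{i,x}(x))>F(x)-t\qquad(i\in\mathcal M_\varepsilon(x)). \tag{6}$$

*Moreover, the vectors $\xi^k=\nabla\varphi_{i_k}(z^k)$, $0\le k<N$, satisfy*

$$\sum_{k=1}^{N-1}\|z^k-z^{k-1}\|\le2N\sqrt t,\qquad F(x)-2t\le\varphi_{i_k}(z^k)\le F(x),\qquad\Big\|\sum_{j=0}^k\xi^j\Big\|\le5\sqrt t. \tag{7}$$

*(iii) Suppose it fails. If $\bar x,w^0,\dots,w^{N-1}$ satisfy $\|w^k\|\le\Lambda\|z^k-\bar x\|$ and $\|w^k-w^{k-1}\|\le\Lambda\|z^k-z^{k-1}\|$, then*

$$\min_k\langle\xi^k,w^k\rangle\le5\Lambda\Big(\frac{\sqrt t}{N}\|x-\bar x\|+4t\Big). \tag{8}$$

*Proof* Each iteration satisfies

$$F_I(x^{k+1})+\tfrac12\|d^k\|^2+j_k\eta^2\le V(z^k)+j_k\eta^2\le F_I(x^k). \tag{9}$$

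Let $D$ be the total decrease of $F_I$. Since $\|d^k\|\le\|d^k\|^2/(2\eta)+\eta/2$,

$$\sum_k(j_k\eta+\|d^k\|)\le ND/\sqrt t+\sqrt t/2. \tag{10}$$

(i) We have $F_I(x)=F(x)$ and $F_I\ge F$, so $t\le D\le F(x)-F(x')$. Now apply (10).

(ii) Here $D<t$ and $z^0=x$. Lemma 2.1(i) gives

$$\Phi_{i,x}(S_{i,x}(x))\ge V(z^0)\ge F_I(x^1)>F(x)-t,$$

which is (6). The first bound in (7) follows from (10). By (9), $j_k<N^2$ and $\sum_k\|d^k\|^2\le2t$.

Fix $k$ and put $i=i_k$. We have $\|x^{k+1}-x^k\|\le N^2\eta+\sqrt2N\eta\le2N^2\eta$. As $4^{-J}\le1/(6N^2)$, Lemma 2.1(ii) gives $\|x^k-P_i(z^k)\|\le\frac{48}{23}N^2\eta$. Thus $\|x^k-P_i(z)\|\le3N^2\eta$ whenever $\|z-z^k\|\le\eta$. For such $z$, the same lemma yields

$$\|u_i(z)-P_i(z)\|\le\eta/2,\qquad V(z)\le\varphi_i(z)+\eta^2/2. \tag{11}$$

Together with (9) and $\varphi_i(z^k)\le V(z^k)$, this proves the second bound in (7).

If $p^k\ne0$, then $j_k$ is acceptable and $j_k+1$ is not. Hence, by (11),

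$$V(z^k)-\eta^2<V(z^k+\eta e)\le F_i(x^{k+1})+\tfrac12\|d^k-\eta e\|^2+\tfrac12\eta^2=V(z^k)-\eta\langle d^k,e\rangle+\eta^2.$$

So $\langle d^k,e\rangle<2\eta$, and in all cases

$$\|p^{k+1}\|^2\le\|p^k\|^2+4\eta\|p^k\|+\|d^k\|^2.$$

Summing, $\bar p=\max_{k\le N}\|p^k\|$ satisfies $\bar p^2\le4\sqrt t\,\bar p+2t$. Thus $\bar p\le\frac92\sqrt t$. By (11), $\|\xi^k+d^k\|\le\eta/2$, and the third bound in (7) follows.

(iii) Summation by parts and (7) give

$$\sum_{k=0}^{N-1}\langle\xi^k,w^k\rangle\le5\sqrt t\Big(\|w^{N-1}\|+\sum_{k=1}^{N-1}\|w^k-w^{k-1}\|\Big)\le5\Lambda\sqrt t\,\big(\|x-\bar x\|+4N\sqrt t\big).$$

Divide by $N$. □

The outer algorithm halves $t$ after each failure. If a decrease much larger than $t$ is then found, the failure was misleading, and the algorithm returns to the point where it occurred. The parameters depend on a counter $s$ through one of two rules.

- **Rule A.** $\theta_s=1/2$, $\nu_s=2^{s+1}$ and $M_s=10^4$.
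- **Rule B.** $(\theta_s)$ is a given sequence in $(1/2,1)$, $\nu_s=2$ and $M_s=16+s$.

Put $B_s(t)=4M_s\nu_st^{1-\theta_s}/(1-2^{\theta_s-1})$.

---

**Algorithm 2** Accelerated ε-DCA (AEDCA)

Start from $a^0$, with $t_0=1$ and $s=0$.

**for** stage $l=0,1,2,\dots$ **do**

1. Under Rule A, reset $s=0$ if $l$ is a perfect square. Set $M=M_s$, $N_l=\lceil\nu_st_l^{1/2-\theta_s}\rceil$ and $x=a^l$.
2. Call $\mathcal E(x,t_l,N_l)$ repeatedly, replacing $x$ by the returned point after each success. Stop when a call fails or when $F(x)<F(a^l)-Mt_l$.
3. If a call failed, the stage is *regular*. Set $a^{l+1}=x$ and $t_{l+1}=t_l/2$.
4. Otherwise the stage is *cancelled*.
   - Increase $s$ by one. Let $t_{l+1}$ be the largest of $t_l/4,t_l/8,\dots$ with $B_s(t_{l+1})\le\sqrt{t_l}/2$.
   - Set $\delta_l=t_{l+1}^{\theta_s}/(l+1)$ and $a^{l+1}=\mathcal D(a^l,\delta_l)$.
   - If $F(a^{l+1})>F(a^l)-Mt_l/2$, replace $a^{l+1}$ by $\mathcal D(x,\delta_l)$.

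**end for**

---

A DCA step counts as one sweep. We write $\hat x^K$ for the latest point $a^l$ available after $K$ sweeps. Step 2 makes at most $M+1$ calls, so it takes

$$O(MN_l\log^2N_l)\ \text{ sweeps, with an absolute constant.} \tag{12}$$

The values $F(a^l)$ decrease to a limit $F^*$. Put $r_l=F(a^l)-F^*$. By construction $t_l\le2^{-l}$, and

$$r_l\ge Mt_l/2\quad\text{at every cancelled stage}. \tag{13}$$

At a regular stage, Lemma 3.1(i) gives

$$F(a^l)-F(a^{l+1})\le Mt_l,\qquad\|a^{l+1}-a^l\|\le2MN_l\sqrt{t_l}\le4M_s\nu_st_l^{1-\theta_s}. \tag{14}$$

Over consecutive regular stages that begin with counter $s$ and target $t$, the last bounds sum to at most $B_s(t)$. Resets only reduce them. Each cancellation divides the target by at least four. Hence, by the choice of $t_{l+1}$,

$$\sum_{j>l,\ j\text{ regular}}\|a^{j+1}-a^j\|\le\sqrt{t_l}\quad\text{for every cancelled stage }l. \tag{15}$$

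The same estimates show that the regular stages have finite total length, and that $N_l\sqrt{t_l}\to0$ along them.

For the rest of this section, suppose that

$$\text{Assumption 2}(\theta)\text{ holds, and }\theta_s\ge\theta\text{ for all large }s. \tag{16}$$

**Lemma 3.2** *At every sufficiently late cancelled stage $l$, the replacement in Step 4 is not made, $r_{l+1}\le t_{l+1}$, and stage $l-1$ is regular.*

*Proof* Only the case of infinitely many cancellations needs proof. At a late one, $r_l\le\zeta$ and $\delta_l\le t_{l+1}^\theta/(l+1)$. Apply (5) and Lemma 2.2 to the last step producing $y=\mathcal D(a^l,\delta_l)$:

$$(F(y)-F^*)_+^{2\theta}\le2\kappa_0\delta_l^2\le t_{l+1}^{2\theta}.$$

Thus $F(y)\le F^*+t_{l+1}$.

If the replacement were made, then $F^*\le F(x)<F(a^l)-Mt_l$. This would give $F(y)\le F(a^l)-Mt_l/2$, contrary to the replacement test. So $a^{l+1}=y$ and $r_{l+1}\le t_{l+1}$.

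By (13), stage $l+1$ is regular. Two late cancellations are therefore never consecutive. □

**Theorem 3.1** *Under (16), the sequence $\{a^l\}$ converges to a d-stationary point $\bar x$, and $F(\bar x)=F^*$.*

*Proof* By Lemma 3.2, the algorithm eventually moves only through regular stages and DCA steps. Along this path $F$ decreases to $F^*$. The regular stages have finite total length. So do the DCA steps, because the bound in Lemma 2.3, with $\kappa=\kappa_0$, telescopes. The whole path therefore converges to some $\bar x$.

There are infinitely many regular stages. Let $a=a^{l+1}$ be the end of one, take $i\in\mathcal M(\bar x)$, and put $u=S_{i,a}(a)$. For large $l$ we have $i\in\mathcal M_\varepsilon(a)$. By (6) and Lemma 2.1(i),

$$F(a)-t_l<F_i(u)+\tfrac12\|u-a\|^2\le F_i(a)-\tfrac38\|u-a\|^2. \tag{17}$$

Since $F_i(a)-F(a)=G(a)-g_i(a)\to0$, we get $u-a\to0$. Hence $S_{i,\bar x}(\bar x)=\bar x$, that is, $\bar x\in\Omega^{(i)}$.

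By (3) and (5), $\limsup F_i(u)\le F_i(\bar x)=F(\bar x)$. Now (17) gives $F^*\le F(\bar x)$, and lower semicontinuity gives equality. □

The next lemma records the main effect of the safeguard: a cancellation places the limit close to the point of the preceding failure.

**Lemma 3.3** *Suppose that (16) holds and infinitely many stages are cancelled. Let $\kappa\ge1$ be such that (2) holds at $\bar x$ for all $i\in\mathcal M(\bar x)$. For a late cancelled stage $l$, put $T=t_{l-1}=2t_l$, and let $(z^k,i_k)$ come from the failed call $\mathcal E(a^l,T,N_{l-1})$ that ended stage $l-1$.*

*Then $\max_k\|z^k-\bar x\|\to0$ as $l\to\infty$. For all sufficiently late cancelled stages,*

$$i_k\in\mathcal M(\bar x)\ \text{ for all }k,\qquad r_l\ge\frac{MT}4,\qquad\|a^l-\bar x\|\le\frac{3\sqrt\kappa}{1-\theta}\,r_l^{1-\theta}+\sqrt T. \tag{18}$$

*Proof* The first assertion follows from (7) and $N_{l-1}\sqrt T\to0$.

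By (7) again, $\varphi_{i_k}(z^k)\to F^*$ and $\nabla\varphi_{i_k}(z^k)\to0$, uniformly in $k$. An index $i$ occurring at infinitely many such stages therefore satisfies $P_i(\bar x)=\bar x$ and $F_i(\bar x)=\varphi_i(\bar x)=F^*$. So $i\in\mathcal M(\bar x)$.

The bound on $r_l$ is (13).

Finally, every late DCA step uses an index in $\mathcal M(\bar x)$, and its pair $(y^+,\xi)$ is near $(\bar x,0)$. Lemma 2.3 thus applies with the given $\kappa$. Sum it over all DCA steps from $a^l$ onward and add (15). □

## 4 Accelerated Linear Convergence of AEDCA

Directional differentiability makes each envelope asymptotically homogeneous of degree two at a stationary point.

**Lemma 4.1** *Suppose Assumption 3(a) holds and $\bar x\in\Omega^{(i)}$. As $z\to\bar x$,*

$$\langle\nabla\varphi_i(z),z-\bar x\rangle=2\big(\varphi_i(z)-F_i(\bar x)\big)+o(\|z-\bar x\|^2). \tag{19}$$

*Proof* Fix $v$. The quotients $(P_i(\bar x+\lambda v)-\bar x)/\lambda$ are bounded as $\lambda\downarrow0$. Both $\operatorname{Prox}_{H_n}$ and $\nabla f_i$ are Lipschitz and directionally differentiable. The fixed-point equation for $P_i$ therefore shows that every cluster point $w$ solves

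$$w=\operatorname{Prox}_{H_n}'\big(\bar x-\nabla f_i(\bar x);\ v-(\nabla f_i)'(\bar x;w)\big).$$

The right side is a $\frac14$-contraction in $w$, so the cluster point is unique.

Thus $\nabla\varphi_i$ has a positively homogeneous directional derivative $A$ at $\bar x$. Since $\nabla\varphi_i$ is Lipschitz, its difference quotients converge uniformly on the unit sphere. Hence $\nabla\varphi_i(\bar x+v)=A(v)+o(\|v\|)$. Integration along the segment gives

$$\varphi_i(\bar x+v)-F_i(\bar x)=\tfrac12\langle A(v),v\rangle+o(\|v\|^2),$$

and (19) follows. □

**Theorem 4.1** *Suppose Assumptions 1, 2(1/2) and 3(a) hold. Then AEDCA with Rule A converges to a d-stationary point $\bar x$. With $\kappa=\max\{4,\kappa(\bar x)\}$,*

$$\limsup_{K\to\infty}\Big(F(\hat x^K)-F(\bar x)+\|\hat x^K-\bar x\|^2\Big)^{1/K}\le\exp\Big(-\frac{c}{\sqrt\kappa\,\log^2\kappa}\Big),$$

*where $c>0$ is an absolute constant.*

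*Proof* Convergence follows from Theorem 3.1. Let $N_*$ be the least power of two with $N_*\ge4$ and $N_*^2>\kappa(\bar x)$. Then $N_*\le2\sqrt\kappa$.

*Step 1: only finitely many stages with $N_l=N_*$ are cancelled.* Suppose otherwise, and take a late such stage $l$. It is not a square, since $N_l>2$. As stage $l-1$ is regular, $N_{l-1}=N_*$.

Apply Lemma 3.3 with the constant $N_*^2$, and write $r=r_l$. Together with (7), it gives

$$T\le r/2500,\qquad\|a^l-\bar x\|\le7N_*\sqrt r,\qquad\|z^k-\bar x\|\le9N_*\sqrt r.$$

Since $N_*$ is fixed, the error in (19) at $z^k$ is $o(r)$, uniformly in $k$. For large $l$, (7) and (19) give

$$\langle\xi^k,z^k-\bar x\rangle\ge2(r-2T)-o(r)\ge r.$$

Use (8) with $w^k=z^k-\bar x$ and $\Lambda=1$:

$$r\le35\sqrt{rT}+20T\le0.708\,r.$$

This is impossible, because $r>0$.

After a sufficiently late reset, $N_l$ therefore never exceeds $N_*$. At most $\log_2N_*$ stages are then cancelled between consecutive squares. So $O(\sqrt l)$ of the first $l$ stages are cancelled.

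*Step 2: accuracy.* We claim that $r_l=O(t_l)$. After a late cancelled stage, this follows from Lemma 3.2. After a regular stage, (17) holds for any $i\in\mathcal M(a)$ and gives $\|u-a\|^2\le\frac83t_l$. By (5) and Lemma 2.2, $F_i(u)-F^*\le2\kappa_0\|u-a\|^2$. Substituting in (17) proves the claim.

Now (14) and Lemma 2.3 give $\|a^{l+1}-a^l\|=O(\sqrt{t_l})$ for both kinds of stage. Hence

$$r_l+\|a^l-\bar x\|^2=O(2^{-l}). \tag{20}$$

*Step 3: work.* At late cancelled stages the counter is bounded, and so is $t_l/t_{l+1}$. Thus $r_l/\delta_l^2=O(l^2)$. By Lemma 2.3, each DCA step multiplies the gap by at most $1-1/(6\kappa_0)$. By (5), the run $\mathcal D(a^l,\delta_l)$ therefore ends in $O(\log l)$ steps. All DCA runs in the first $l$ stages cost $O(\sqrt l\log l)=o(l)$ sweeps.

By (12), the first $l$ stages cost at most $C\,l\,N_*\log^2N_*+o(l)$ sweeps, with $C$ absolute. Combine this with (20). □

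*Remark 4.1* The scale below which the error in (19) becomes negligible depends on the instance. This is why the theorem is consistent with the lower bound in [29].

## 5 Accelerated Sublinear Convergence of AEDCA

For $\theta>1/2$, the gap may be far smaller than the error in (19). We then need vectors $w^k$ that follow the curved valleys of the envelopes. They are supplied by the following finiteness principle.

**Theorem** (Fefferman and Shvartsman [5, Theorem 1.1], specialized to $\mathbb R^n$) *Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a pseudometric space. Suppose that the restriction of this assignment to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection. Then the whole assignment has a $\gamma_n\lambda$-Lipschitz selection, where $\gamma_n\ge1$ depends only on $n$.*

We also use definable choice and the monotonicity theorem [27], together with one consequence of polynomial boundedness. If a definable function $h$ does not vanish identically near $0^+$, then

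$$\lim_{r\downarrow0}\frac{rh'(r)}{h(r)}=\lim_{r\downarrow0}\frac{\log|h(r)|}{\log r}\in\mathbb R. \tag{21}$$

Indeed, the first limit exists in $[-\infty,\infty]$ by monotonicity. It equals the second by l'Hôpital's rule, and the second is finite by polynomial boundedness.

Differentiating along one selected curve is a classical route to Łojasiewicz-type inequalities; see [12]. Here we differentiate along $2^n$ curves at once.

**Proposition 5.1** *Let $\psi_1,\dots,\psi_q$ be $C^1$ near $0\in\mathbb R^n$ and definable there in a polynomially bounded o-minimal structure, with $\psi_i(0)=0$. There are $\Lambda,\rho>0$ with the following property. For every $r>0$ and every finite family $(z^k,i_k)$ with*

$$\|z^k\|\le\rho,\qquad r\le\psi_{i_k}(z^k)\le2r, \tag{22}$$

*there are vectors $w^k$ such that, for all $j$ and $k$,*

$$\langle\nabla\psi_{i_k}(z^k),w^k\rangle\ge r/2,\qquad\|w^k\|\le\Lambda\|z^k\|,\qquad\|w^j-w^k\|\le\Lambda\|z^j-z^k\|. \tag{23}$$

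*Proof* First consider families of $2^n$ members, with repetitions allowed. Suppose that no pair $(\Lambda,\rho)$ works for them.

Then for each small $\omega>0$ there is a counterexample with $(\Lambda,\rho)=(1/\omega,\omega)$. A counterexample remains one when $\omega$ increases, and there are finitely many index tuples. So one tuple $(i_k)$ serves for all small $\omega$. Being a counterexample is a definable condition, and definable choice gives counterexamples $r(\omega)$, $z^k(\omega)$ depending definably on $\omega$.

As $\omega\downarrow0$, we have $z^k(\omega)\to0$, and hence $0<r(\omega)\to0$. By monotonicity we may use $r$ as the parameter. The curves $z^k(r)$ are $C^1$ for small $r$, and $\omega(r)\to0$. Put

$$w^k=r\,\frac{dz^k}{dr}.$$

The function $h(r)=\psi_{i_k}(z^k(r))$ lies in $[r,2r]$, so its limit in (21) is 1. For small $r$,

$$\langle\nabla\psi_{i_k}(z^k),w^k\rangle=rh'(r)\ge r/2.$$

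Next apply (21) to each coordinate of $z^k$ and of $z^j-z^k$ that does not vanish identically near $0^+$. This gives a constant $C$ such that $\|w^k\|\le C\|z^k\|$ and $\|w^j-w^k\|\le C\|z^j-z^k\|$ for small $r$. Once $1/\omega(r)\ge C$, the family is not a counterexample. This contradiction shows that some $(\Lambda_0,\rho)$ works for all families of at most $2^n$ members.

Now take any finite family satisfying (22), with the pseudometric $\|z^j-z^k\|$. Assign to $k$ the compact convex set

$$\{w:\ \langle\nabla\psi_{i_k}(z^k),w\rangle\ge r/2,\ \|w\|\le\Lambda_0\|z^k\|\}.$$

By the first part, these sets are nonempty and every $2^n$ of them admit a $\Lambda_0$-Lipschitz selection. The finiteness principle gives (23) with $\Lambda=\gamma_n\Lambda_0$. □

**Theorem 5.1** *Suppose Assumptions 1 and 3(b) hold. Run AEDCA with Rule B in one of the following ways:*

*(a) $\theta_s\equiv\theta$, where $\theta\in(1/2,1)$ and Assumption 2($\theta$) holds;*

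*(b) $\theta_s=(s+2)/(s+3)$.*

*Then only finitely many stages are cancelled, and the algorithm converges to a d-stationary point $\bar x$. In case (a),*

$$F(\hat x^K)-F(\bar x)=O\Big(\Big(\frac{\log^2K}{K}\Big)^{\frac2{2\theta-1}}\Big),\qquad\|\hat x^K-\bar x\|=O\Big(\Big(\frac{\log^2K}{K}\Big)^{\frac{2(1-\theta)}{2\theta-1}}\Big).$$

*In case (b), the same bounds hold with $\theta$ replaced by the final value of $\theta_s$. In particular, $F(\hat x^K)-F(\bar x)=o(K^{-2})$.*

*Proof* By Proposition 6.2 below, Assumption 2($\theta$) holds for some $\theta<1$. So (16) holds in both cases, and Theorem 3.1 applies.

Suppose that infinitely many stages are cancelled. Then $s\to\infty$ and $M_s\to\infty$. Take a late cancelled stage $l$ and use the notation of Lemma 3.3. Since $M\ge16$, (7) and (18) give

$$r_l/2\le\varphi_{i_k}(z^k)-F^*\le r_l.$$

Apply Proposition 5.1 to the functions $\varphi_i(\bar x+\cdot)-F^*$, $i\in\mathcal M(\bar x)$, with $r=r_l/2$. Inserting the resulting vectors in (8) yields

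$$\frac{r_l}4\le5\Lambda\Big(\frac{\sqrt T}{N_{l-1}}\|a^l-\bar x\|+4T\Big).$$

Here $\sqrt T/N_{l-1}\le T^\theta$. Also $\sqrt T\le r_l^{1-\theta}$, so (18) gives $\|a^l-\bar x\|=O(r_l^{1-\theta})$. Thus, with $C$ independent of $l$,

$$1\le C\big((T/r_l)^\theta+T/r_l\big).$$

But $T/r_l\le4/M\to0$, a contradiction.

Let $\vartheta$ be the final value of $\theta_s$. All late stages are regular, and $M$ is constant. Summing (14) gives

$$r_l\le2Mt_l,\qquad\|a^l-\bar x\|=O(t_l^{1-\vartheta}).$$

By (12), the number of sweeps up to the end of stage $l$ is $O(t_l^{1/2-\vartheta}\log^2(1/t_l))$.

Suppose $\hat x^K=a^l$. Either $t_l\le K^{-2/(2\vartheta-1)}$, or $\log(1/t_l)=O(\log K)$. In both cases $t_l^{\vartheta-1/2}=O(K^{-1}\log^2K)$, which proves the bounds. Finally, $2/(2\vartheta-1)>2$. □

## 6 Guarantees for the Assumptions

Let $\mathcal T^{(i)}(x)=\operatorname{Prox}_{H_n/L_s}(x-\nabla f_i(x)/L_s)$. The assumptions of [26] provide, for each $i$, the following two properties.

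- *Error bound:* $\operatorname{dist}(x,\Omega^{(i)})\le\tau\|x-\mathcal T^{(i)}(x)\|$ whenever $F(x)\le F(a^0)+1$ and the residual is small.
- *Isocost:* $F_i$ is locally constant on $\Omega^{(i)}$.

Part (i) below is the argument of Li and Pong [14], with the constant made explicit.

**Proposition 6.1** *Suppose both properties hold. Put $\hat\tau=\tau/L_s$, and let $\bar x$ be d-stationary with $F(\bar x)\le F(a^0)$.*

*(i) Assumption 2(1/2) holds, and $\kappa(\bar x)\le\hat\tau+\hat\tau^2/8$.*

*(ii) If Assumption 3(a) holds and $\bar x$ is isolated in $\Omega^{(i)}$ for each $i\in\mathcal M(\bar x)$, then $\kappa(\bar x)\le\hat\tau/2$.*

*Proof* (i) Let $\bar u$ be as in Assumption 2, and let $\xi\in\partial F_i(u)$ with $(u,\xi)$ near $(\bar u,0)$. By (3), $F(u)\le F(a^0)+1$. Nonexpansiveness of the proximal mapping gives $\|u-\mathcal T^{(i)}(u)\|\le\|\xi\|/L_s$. So a nearest point $w\in\Omega^{(i)}$ satisfies

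$$\|u-w\|\le\hat\tau\|\xi\|. \tag{24}$$

By isocost, $F_i(w)=F_i(\bar u)$. Now (3) gives $F_i(u)-F_i(\bar u)\le(\hat\tau+\hat\tau^2/8)\|\xi\|^2$.

(ii) Here $w=\bar x$. Apply (19) at $z=u+\xi$, and use (4) and (24):

$$2(F_i(u)-F_i(\bar x))=\langle\xi,u-\bar x\rangle+o(\|\xi\|^2)\le(\hat\tau+o(1))\|\xi\|^2.\qquad\square$$

For a fixed ratio $\max_iL_i/L_s$, the bounds in [26] need order $\tau^2$ iterations to halve the gap. With Assumption 3(a) added, Theorem 4.1 asymptotically needs $O(\tau\log^2\tau)$ sweeps. In case (ii) it needs $O(\sqrt\tau\log^2\tau)$.

**Proposition 6.2** *Assumption 3(b) implies Assumption 3(a), and Assumption 2($\theta$) for some $\theta\in[1/2,1)$.*

*Proof* The maps $\operatorname{Prox}_{H_n}$ and $P_i$ are bounded on balls. Hence they, the envelopes and the gradients are definable on balls. Difference quotients of a Lipschitz definable map are bounded and definable, so they converge. This proves Assumption 3(a).

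By the Łojasiewicz inequality in polynomially bounded structures [11], each $\bar u\in\Omega^{(i)}$ has a neighborhood on which

$$|\varphi_i(z)-\varphi_i(\bar u)|^\theta\le C\|\nabla\varphi_i(z)\|$$

for some $C$ and $\theta\in[1/2,1)$. All stationary points in that neighborhood have the same value. By (4), inequality (2) holds at each of them. The set $\{\bar u\in\Omega^{(i)}:F_i(\bar u)\le F(a^0)\}$ is compact, so finitely many neighborhoods cover it. Take the largest exponent. □

## 7 Discussion of Concrete Models

In Examples 1 and 2, $X$ is a compact polyhedron. One may take $X=\mathbb R^n$ when the objective is level-bounded.

*Example 1* Consider least squares over $X$ with the SCAD, MCP or truncated $\ell_1$ penalty, as in [26]. Take $H_s=\frac12\|A\cdot-b\|^2$, and let $H_n$ be $\lambda\|\cdot\|_1$ plus the indicator of $X$. For SCAD and MCP, $G$ is a single $C^1$ piecewise quadratic function. For the truncated norm, it is a maximum of linear functions.

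Each $\partial F_i$ is a polyhedral multifunction, so (24) holds by Robinson's theorem [24]. The data are semialgebraic, so Proposition 6.2 and its proof give Assumption 3(a) and isocost. Theorem 4.1 therefore applies for all $A$ and $b$. This includes limits at breakpoints of the penalty and limits without strict complementarity.

*Example 2* Replace the loss by any semialgebraic or analytic function with Lipschitz gradient, convex or not. Adding a common quadratic to $H_s$ and all $g_i$ restores the form (1). One may also replace the $\ell_1$ norm by a group norm or the nuclear norm. An error bound can now fail, but Theorem 5.1(b) still gives convergence to a d-stationary point at the rate $o(K^{-2})$.

*Example 3* Tuning the extrapolation parameters in [26] cannot give these rates. Before normalization, take $n=m=1$, $H_s=H_n=x^2/2$, $L_s=1$ and $g_1=x^2-h$. Here $h$ is even and coercive, with $0\le h''\le1$. Then $F=h$.

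The quadratic model of $H_s$ is exact. For every choice of extrapolation parameters, both sPDCA$_e$ and PEDCA$_e$ reduce to

$$x^{k+1}=x^k-h'(x^k)/2.$$

For $h=\mu x^2/2$ and $x^0\ne0$, they need $\Theta(\kappa\log(1/\epsilon))$ steps, with $\kappa$ of order $1/\mu$. If $h=|x|^p$ near zero with $p>2$, then $\theta=1-1/p$ and they need $\Theta(\epsilon^{-(2\theta-1)})$ steps.

## 8 Conclusions

For level-bounded tame programs of the form (1), a DCA-based algorithm converges to a d-stationary point at the asymptotic rates of restarted accelerated methods for convex problems, up to logarithms. In the linear regime, tameness can be weakened to directional differentiability, and the algorithm adapts to the condition number at its limit. In the sublinear regime, the full speedup uses a known KL exponent, while the rate $o(K^{-2})$ does not.

The results concern AEDCA, and they are asymptotic. The constants have not been optimized, no numerical evaluation is given, and no asymptotic optimality is claimed. It remains open to bound the transient, to remove the logarithms, and to adapt to the best exponent $\theta>1/2$. It would also be useful to know whether Proposition 5.1 gives rates for Goldstein-type methods, whose local analysis in [10] assumes a growth condition on the Goldstein modulus.
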